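# Tracing Common Causes: Pairs Are Necessary, and Pairs Suffice with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Reichenbach's principle asks for a common cause behind every correlation. Its known extensions to many effects produce a common *ancestor* in the causal network. We ask whether a common cause must also appear in the *causal histories* of the events that actually occurred. We work with finite acyclic structural equations models driven by independent sources, and prove two theorems. (a) Dependence forces two of the effects to share an actual cause, with probability at least the total variation distance from independence. (b) No pattern of dependence forces a positive lower bound on the probability that three effects share one. For every $\delta>0$, every model has a polynomially larger counterpart whose effects have exactly the same joint distribution and in which, with probability at least $1-\delta$, no variable lies in three of their histories. In particular, any number of effects can always agree on a fair coin while almost never having an actual cause common to three of them. We also characterize the distributions that remain possible when specified pairs of effects never share a cause.

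## 1 Introduction

Ten lamps go out at the same moment, and this happens night after night. On a given night, must some one event figure in the explanation of all ten failures? Reichenbach held that an improbable coincidence calls for a common cause [Reichenbach, 1956]. For causal networks this is a theorem, even for many effects: variables that agree on a random outcome have an ancestor in common [Steudel and Ay, 2015]. The statement has recently been named the *coordination principle* and proved for quantum networks as well [Centeno *et al.*, 2026].

An ancestor, however, is only something that could have mattered. On the night in question it may have been idle or preempted. Lewis proposed that a particular event is explained by its causal history [Lewis, 1986], and Datta, Garg, Kaynar and Sharma made this precise for structural equations [Datta *et al.*, 2016]. A *causal slice* is a minimal subgraph of the network that suffices to produce the event, and the *causal history* collects all the slices. Their definition lets us lay the full explanations of several events side by side and see where they meet.

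**The problem.** What does the joint distribution of several effects tell us about the overlap of their causal histories? This is a basic case of a broader question: how far statistical evidence, which concerns type causation, supports conclusions about actual causation.

**Contributions.** For finite acyclic models with independent sources, we show that the common cause principle holds for pairs and stops there.

For pairs, we prove a quantitative principle (Theorem 6). With probability at least the total variation distance from independence, every way of choosing one slice per effect puts some source in two slices. Moreover, the expected information carried by the shared sources is at least the mutual information of the effects.

Our main result is that nothing comparable holds for triples (Theorem 9). Any model can be rebuilt, at polynomial cost, so that the joint distribution of its effects is unchanged, no new pair of histories meets, and the probability that three histories meet is at most $\delta$. This concerns entire histories, whichever values the effects take, so it does not depend on a favorable choice of slices. The coordination principle therefore fails for actual causes in all but a $\delta$ fraction of cases. For agreement on a nearly fair coin, it also fails under the modified Halpern–Pearl definition (Proposition 16).

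Two further results delimit the phenomenon. Agreement on a fair coin requires $\Omega(1/\delta)$ sources, so $\delta$ cannot be zero (Proposition 14). And if a graph specifies which pairs of effects may ever share a cause, the attainable distributions are exactly those generated by one hidden variable per clique of the graph (Theorem 15).

**Closely related work.** The pairwise principle is a short consequence of Reimer's inequality [Reimer, 2000]. The main construction uses randomly wired amplifiers, a technique of [Valiant, 1984]. Its new ingredients are a bound on the whole history of an amplifier, and a composition that keeps the histories apart for both values of the outcome. Section 4 gives a fuller comparison.

## 2 Desiderata for a common cause principle

Three small circuits indicate what form a principle for actual causes can take.

**Example 1 (An idle ancestor).** Let $X\leftarrow A\vee C$ and $Y\leftarrow B\vee C$, where $A,B,C$ are independent fair bits. Then $X$ and $Y$ are correlated. Yet when $A=B=1$ and $C=0$, their only slices are $\{A\rightsquigarrow X\}$ and $\{B\rightsquigarrow Y\}$. A principle can thus promise a shared cause only with some probability.

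**Example 2 (Fixed pairwise sharing).** Let $U_1,U_2,U_3$ be independent, and let each $X_j$ be a function of the two sources other than $U_j$. No source can lie in all three histories. But on this network the three effects cannot agree on a fair coin, even approximately [Steudel and Ay, 2015].

**Example 3 (Sharing that depends on the context).** Let $U_1,U_2,U_3$ be independent fair bits. Let $K_j$ be the common value of the two bits other than $U_j$ if they agree, and $\bot$ otherwise. Let $X_j$ equal $K_j$ unless $K_j=\bot$, in which case $X_j=U_j$. Every $X_j$ is the majority of the three bits, so the effects agree on a fair coin. If all three bits are equal, then $U_j$ is preempted as a cause of $X_j$, and no variable lies in all three histories. This happens with probability $1/4$.

**Summary.** A common cause principle for actual causes should bound the probability that histories meet from below, in terms of the observed distribution alone. Example 3 leaves room for such a bound for triples. We will remove that room by raising its $1/4$ arbitrarily close to $1$.

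## 3 Common causes in causal histories

### 3.1 Model

A *model* is an acyclic system of structural equations on finitely many variables. Each variable has a finite range with at least two elements. The *sources* $U_1,\dots,U_n$ are endogenous variables, each copying its own exogenous variable. No other equation reads an exogenous variable.

A *context* $\omega=(\omega_1,\dots,\omega_n)$ lists the values of the sources. The sources are independent, and $U_i$ takes each value $v$ in its range with probability $p_i(v)>0$. We write $X(\omega)$ for the value of $X$ in context $\omega$. We designate $m\ge2$ variables $X_1,\dots,X_m$ as *effects*.

Any finite model with independent exogenous variables takes this form once copies of those variables are added. The convention matters because slices contain only endogenous variables. Without it, a common cause could be hidden simply by declaring it exogenous.

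A set of parents of $V$ *forces* $V$ in $\omega$ if fixing them at their actual values makes the equation of $V$ constant. A source is forced by the empty set. The following is the definition of [Datta *et al.*, 2016], specialized to the event $X=X(\omega)$.

**Definition 4 (Slice, history).** A *slice* of $X$ in $\omega$ is a subgraph of the causal network, minimal among those that contain $X$ and in which every vertex is forced by its in-neighbors. We write $H_X(\omega)$ for the set of variables occurring in some slice of $X$, and call it the *history* of $X$. A context is *crowded* if some variable lies in the histories of at least three effects.

An edge $P\rightsquigarrow V$ is *active* in $\omega$ if $P$ belongs to a minimal set that forces $V$. A set $S\subseteq[n]$ *certifies* an event $A$ at $\omega$ if every context that agrees with $\omega$ on $S$ lies in $A$.

**Lemma 5.** Fix a context $\omega$ and a variable $X$.

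1. The sources in any slice of $X$ certify the event $X=X(\omega)$ at $\omega$.
2. $H_X(\omega)$ consists of $X$ and the variables joined to $X$ by a path of active edges.
3. An edge into an AND gate, an OR gate or a majority gate of odd fan-in is active exactly when its two ends have the same value. An edge into a copy or NOT gate is always active.

*Proof.* For (1), take a context that agrees with $\omega$ on the sources of the slice. By induction in causal order, every vertex of the slice keeps its value.

For (2), minimality implies that every vertex of a slice has a path to $X$ within the slice, and that its in-neighbors form a minimal forcing set. Conversely, take an active path to $X$. Choose a minimal forcing set for every variable so that the edges of the path are among the chosen edges. Keep only what leads to $X$ along chosen edges. Every vertex of this graph is forced. A subgraph that contains $X$ and has the same property must retain all chosen edges into $X$, then all chosen edges into those parents, and so on. So the graph is a slice.

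Part (3) follows by listing the minimal forcing sets. □

### 3.2 The pairwise principle

Suppose that in each context we select one slice for each effect, by any rule. Let $d_i(\omega)$ be the number of selected slices that contain $U_i$. The *shared information* of the selection is

$$\sigma(\omega)=\sum_{i=1}^n \max\{d_i(\omega)-1,0\}\,\log_2\frac1{p_i(\omega_i)}.$$

Let $\mu$ be the distribution of $\vec X=(X_1,\dots,X_m)$, and let $\nu$ be the product of its marginals.

**Theorem 6 (Pairs are necessary).** In every model:

1. With probability at least $d_{TV}(\mu,\nu)$, every selection of slices has a source lying in two of them.
2. For every selection rule, $\mathbb E[\sigma]\ge\sum_x\mu(x)\log_2\frac{\mu(x)}{\nu(x)}$. For $m=2$, the right side is the mutual information of $X_1$ and $X_2$.

Equality holds in (2) when all effects copy a single source.

The proof rests on a known result. For $A,B\subseteq\{0,1\}^d$, let $A\,\square\,B$ be the set of points at which $A$ and $B$ have disjoint certifying sets. Let $\bar B$ be the set of antipodes of points of $B$.

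**Lemma 7 ([Reimer, 2000]).** $|A\,\square\,B|\le|A\cap\bar B|$.

For a nonnegative function $f$ on contexts, let $f_S(\omega)$ be the minimum of $f$ over the contexts that agree with $\omega$ on $S$. Put $p_S(\omega)=\prod_{i\in S}p_i(\omega_i)$ and

$$(f\star g)(\omega)=\max_{S,T\subseteq[n]}f_S(\omega)\,g_T(\omega)\,p_{S\cap T}(\omega).$$

**Lemma 8.** $\mathbb E[f\star g]\le\mathbb E[f]\,\mathbb E[g]$.

*Proof.* First let $f=1_A$ and $g=1_B$. Draw independent contexts $\omega,\omega'$, and let $D$ be the set of coordinates where they differ. Let $\mathcal E$ be the event that $A$ and $B$ have certifying sets $S,T$ at $\omega$ with $S\cap T\cap D=\emptyset$. Then $\Pr[\mathcal E\mid\omega]\ge(1_A\star1_B)(\omega)$.

Now condition on the unordered pairs $\{\omega_i,\omega_i'\}$. The context $\omega$ is uniform on the cube $Q=\prod_i\{\omega_i,\omega'_i\}\cong\{0,1\}^D$, and $\omega'$ is its antipode. On $\mathcal E$, the disjoint sets $S\cap D$ and $T\cap D$ show that $\omega\in(A\cap Q)\,\square\,(B\cap Q)$. Applying Lemma 7 and averaging over $Q$ gives

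$$\Pr[\mathcal E]\le\Pr[\omega\in A,\ \omega'\in B]=\Pr[A]\Pr[B].$$

In general, $f_S=\int_0^\infty(1_{f>s})_S\,ds$, and likewise for $g$. Hence

$$f\star g\le\int_0^\infty\!\!\int_0^\infty 1_{f>s}\star1_{g>t}\,ds\,dt,$$

and we take expectations. □

*Proof of Theorem 6.* Fix $x=(x_1,\dots,x_m)$. Define $f^1=1_{X_1=x_1}$ and $f^j=f^{j-1}\star1_{X_j=x_j}$. By Lemma 8, $\mathbb E[f^m]\le\nu(x)$.

Suppose that $S_k$ certifies $X_k=x_k$ at $\omega$ for each $k\le j$, and put $R_k=S_1\cup\dots\cup S_k$. We claim that

$$(f^j)_{R_j}(\omega)\ge\prod_{k=2}^jp_{R_{k-1}\cap S_k}(\omega).$$

This is clear for $j=1$. For $j>1$, taking $S=R_{j-1}$ and $T=S_j$ in the definition of $\star$ gives the bound for $f^j(\omega)$. The hypothesis and the right side depend only on the coordinates in $R_j$, so the bound also holds for $(f^j)_{R_j}(\omega)$.

When $\vec X(\omega)=x$, Lemma 5(1) lets us take $S_k$ to be the sources of the $k$th selected slice. For $j=m$ the product is then $2^{-\sigma(\omega)}$. Therefore

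$$\mathbb E\big[2^{-\sigma}\,1_{\vec X=x}\big]\le\nu(x).\tag{1}$$

For part (1), select slices with no shared source whenever possible. By (1), $\Pr[\sigma=0,\vec X=x]\le\min\{\mu(x),\nu(x)\}$. These minima sum to $1-d_{TV}(\mu,\nu)$.

For part (2), Jensen's inequality and (1) give $\mathbb E[\sigma\mid\vec X=x]\ge\log_2(\mu(x)/\nu(x))$. Average over $x$. □

### 3.3 Pairs suffice

**Theorem 9 (Main theorem).** Let $M$ be a model with $s$ variables, ranges of size at most $q$, and effects $X_1,\dots,X_m$. For every $\delta\in(0,1)$ there are a model $M'$ with effects $X'_1,\dots,X'_m$, and a probability-preserving map $\tau$ from contexts of $M'$ to contexts of $M$, such that:

1. $X'_j(\omega)=X_j(\tau(\omega))$ for every $j$ and every context $\omega$.
2. For $j\ne k$, the histories of $X'_j$ and $X'_k$ meet in $\omega$ only if those of $X_j$ and $X_k$ share a source in $\tau(\omega)$.
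3. A random context of $M'$ is crowded with probability at most $\delta$.
4. $M'$ has $(msq/\delta)^{O(1)}$ variables.

Taking $M$ to have one source, whose coordinates are the effects, gives the following.

**Corollary 10.** For every $\delta>0$, every distribution on a product of $m$ finite sets is exactly the distribution of the effects in some model whose context is crowded with probability at most $\delta$.

The heart of the proof is the case of one shared coin.

**Theorem 11 (A shared coin).** For every $m\ge2$ and $\delta\in(0,1)$ there is a model with $(m/\delta)^{O(1)}$ boolean variables and effects $Y_1,\dots,Y_m$ such that:

1. $Y_1=\dots=Y_m$ in every context.
2. $|\Pr[Y_1=1]-1/2|\le\delta/6$.
3. A random context is crowded with probability at most $\delta$.

Its sources are fair bits, and its other equations are copy, NOT, AND, OR and majority gates.

The plan is as follows. Each effect tests whether a large pool of $n$ bits has more ones than expected, using its own randomly wired formula. When the answer is yes, the whole history of that answer touches only about $n^{5/8}$ bits of the pool. Independent random sets of that size meet in pairs but rarely in triples. When the answer is no, the history may touch every zero in the pool. We repair this by making each zero of the pool a positive answer of a smaller instance of the same device.

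### 3.4 Sparse histories for one outcome

A *formula* on $n$ inputs is a tree of AND, OR and odd majority gates. Each leaf has a label $i\in[n]$ and copies the input $y_i$. An empty OR is the constant $0$. A leaf is *live* on input $y$ if every node on its path to the root, both ends included, has value $1$. Given formulas $\Phi_1,\dots,\Phi_m$, let $A_j(y)$ be the set of labels of the live leaves of $\Phi_j$.

Call $y$ *good* if $\Phi_1(y)=\dots=\Phi_m(y)$ and no index lies in three of the sets $A_j(y)$.

**Lemma 12.** Let $m\ge2$ and $0<\varepsilon\le1/12$. There is $n=(m/\varepsilon)^{O(1)}$ such that, for every $\theta\in[1/3,2/3]$, there are formulas $\Phi_1,\dots,\Phi_m$ on $n$ inputs, of size $(m/\varepsilon)^{O(1)}$, with the following property. If the bits of $y$ are independent with mean $\theta$, then $y$ is good with probability at least $1-\varepsilon$, and $\Pr[\bigvee_j\Phi_j(y)=1]$ is within $2\varepsilon$ of $1/2$.

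*Proof.* All implied constants are absolute. Put $w=24$ and $\lambda=w\ln2$, so that $\lambda>16$.

*Random formulas.* Let $\theta_0=\theta$, and let $\theta_k=1/2$ for $k\ge1$. A level-$0$ formula is a leaf with a uniformly random label. A level-$(k+1)$ formula is an OR of a Poisson number of AND gates, with mean $\theta_k^{-w}\ln2$. Each AND gate has $w$ level-$k$ formulas as its inputs. Each $\Phi_j$ is the majority of $t$ level-$h$ formulas, where $t$ and $h$ are chosen below. All random choices are independent.

Fix $y$, and write $|y|$ for its number of ones. Let $q_k$ be the probability that a level-$k$ formula has value $1$ on $y$, and define $e_k$ by $q_k=\theta_k(1+e_k)$. Thus $e_0=|y|/(\theta n)-1$. The number of true AND gates below a level-$(k+1)$ root is Poisson with mean $(1+e_k)^w\ln2$. Hence

$$e_{k+1}=F(e_k),\qquad F(e)=1-2^{\,1-(1+e)^w}.$$

*Amplification.* We have $F(0)=0$ and $F'(0)=\lambda$. Choose a constant $B\ge1$ with $|F(e)-\lambda e|\le\lambda Be^2$ for $|e|\le1$, and put $c=1/(2B)$. We claim that if $0<\lambda^h|e_0|\le c$, then for all $k\le h$,

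$$\sum_{i<k}|e_i|\le c\qquad\text{and}\qquad\frac12\le\frac{e_k}{\lambda^ke_0}\le2.\tag{2}$$

This is clear for $k=0$. If it holds below $k$, then

$$\sum_{i<k}|e_i|\le\frac{2\lambda^k|e_0|}{\lambda-1}\le c.$$

For $i<k$, write $e_{i+1}=\lambda e_i(1+\xi_i)$, where $|\xi_i|\le B|e_i|$. Then $\sum_{i<k}|\xi_i|\le1/2$, so $\prod_{i<k}(1+\xi_i)$ lies between $1/2$ and $\exp(1/2)$. This proves (2).

*Typical inputs.* Put $a=\varepsilon/100$, and call $y$ *typical* if

$$\frac a{\sqrt n}\le|e_0|\le\frac1{a\sqrt n}.$$

For random $y$, the variable $e_0$ has mean $0$ and variance between $1/(2n)$ and $2/n$. By the Berry–Esseen theorem and Chebyshev's inequality, $y$ is atypical with probability at most $2a+2a^2+O(n^{-1/2})$. Also, $\Pr[e_0>0]=1/2+O(n^{-1/2})$.

We require $n\ge C\varepsilon^{-2}$ for a large constant $C$. Then $y$ is atypical with probability at most $\varepsilon/16$, the probability $\Pr[e_0>0]$ is within $\varepsilon$ of $1/2$, and $ca\sqrt n\ge\lambda$.

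Let $h\ge1$ be the largest integer with $\lambda^h\le ca\sqrt n$. Every typical $y$ satisfies

$$ca^2/\lambda\le\lambda^h|e_0|\le c.$$

Fix such a $y$ for the next two steps.

*Agreement.* By (2), the number $q_h-1/2=e_h/2$ has the sign of $e_0$, and its absolute value is at least $\gamma=ca^2/(4\lambda)$. Let $t$ be the least odd integer with $\exp(-2\gamma^2t)\le\varepsilon/(16m)$. Then $t=O(\varepsilon^{-4}\log(m/\varepsilon))$, independently of $n$ and $\theta$. By Hoeffding's inequality, all the $\Phi_j(y)$ equal $1_{e_0>0}$, except with probability at most $\varepsilon/16$ over the formulas.

*Live leaves.* Let $\ell_k$ be the expected number of live leaves of a level-$k$ formula, so $\ell_0\le1$. A live leaf of a level-$k$ subformula stays live at the next level exactly when the other $w-1$ inputs of its AND gate are true. Therefore

$$\ell_{k+1}=(\theta_k^{-w}\ln2)\,w\,q_k^{w-1}\,\ell_k=\frac\lambda{\theta_k}(1+e_k)^{w-1}\ell_k.$$

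Using (2), together with $2\le\lambda^{1/4}$ and $\lambda^h\le\sqrt n$, we get

$$\ell_h\le\tfrac32(2\lambda)^h\exp(wc)=O(n^{5/8}).$$

Only indices with $y_i=1$ can belong to $A_j(y)$. The distribution of the formulas is invariant under permutations of these indices. So each of them lies in $A_j(y)$ with probability at most $t\ell_h/|y|$. The formulas are independent, and $|y|\ge n/6$ because $|e_0|\le1/2$. The probability that some index lies in three of the sets is thus at most

$$m^3\,|y|\left(\frac{t\ell_h}{|y|}\right)^3=O(m^3t^3n^{-1/8}).$$

Choose $n=(m/\varepsilon)^{O(1)}$, depending only on $m$ and $\varepsilon$, so that this is at most $\varepsilon/16$.

*Fixing the formulas.* Say that $y$ *fails* unless it is good and the common value of the formulas is $1_{e_0>0}$. Over both $y$ and the formulas, failure has probability less than $\varepsilon/4$. By Markov's inequality, with probability more than $3/4$ the formulas are such that a random $y$ fails with probability at most $\varepsilon$.

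The expected total size of the formulas is $mt\cdot2^{O(h)}=mt\cdot n^{O(1)}$, and their size is at most twice this with probability at least $1/2$. Fix formulas with both properties. They satisfy the lemma, since $\Pr[e_0>0]$ is within $\varepsilon$ of $1/2$. □

### 3.5 Handling both outcomes

The formulas of Lemma 12 agree only with high probability. We first make the agreement exact by giving each effect a backup mechanism that is normally preempted.

A *block* built from $\Phi_1,\dots,\Phi_m$ has $m$ *sides*. Side $j$ reads $n$ input variables, and in every context all sides receive the same input vector $y$. Its equations are

$$P_j\leftarrow\Phi_j(y),\quad Q_j\leftarrow\bigvee_{k=1}^m\Phi_k(y),\quad N_j\leftarrow\neg P_j,\quad C_j\leftarrow N_j\wedge Q_j,\quad O_j\leftarrow P_j\vee C_j.$$

Each occurrence of a formula stands for a fresh copy of its tree, with one variable per node. Different sides therefore share no variables, except possibly inputs. In every context, each output $O_j$ equals $\bigvee_k\Phi_k(y)$. We call this the *value* of the block.

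**Lemma 13.** Suppose $y$ is good and the $i$th input of side $j$ has an active path to $O_j$. If the block has value $1$, then $i\in A_j(y)$. If it has value $0$, then $y_i=0$.

*Proof.* We use Lemma 5(3). If the value is $1$, then $P_j=1$ and $C_j=0$. The path must run through the tree of $P_j$, and all its nodes have value $1$. So its leaf is live.

If the value is $0$, then $N_j=1$ and $C_j=0$, so the edge $N_j\rightsquigarrow C_j$ is inactive. The path therefore avoids the NOT gate, and all its nodes have value $0$. □

*Proof of Theorem 11.* Put $\varepsilon_1=\delta/12$, and let $n$ be the number of inputs that Lemma 12 gives for $m$ and $\varepsilon_1$. Recall that $n$ does not depend on $\theta$.

Apply Lemma 12 with error $\varepsilon_2=\delta/(12n)$ and mean $1/2$. Build $n$ identical *inner* blocks from the resulting formulas. Each inner block has its own pool of fair sources, which all its sides read. Write $O^i_j$ for the output of side $j$ of inner block $i$, and add variables

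$$y_{j,i}\leftarrow\neg O^i_j.$$

Their value $y_i$ does not depend on $j$. The bits $y_1,\dots,y_n$ are independent, with a common mean $\theta\in[1/3,2/3]$.

Now apply Lemma 12 with error $\varepsilon_1$ and this $\theta$. Build an *outer* block whose side $j$ reads $y_{j,1},\dots,y_{j,n}$, and let $Y_j$ be the output of that side. Claims (1) and (2) and the size bound follow from the construction.

With probability at least $1-\varepsilon_1-n\varepsilon_2\ge1-\delta$, all $n+1$ blocks have good inputs. We show that such a context is not crowded. Only sources have paths to more than one effect, so consider a source $U$ of inner block $i$. If $U\in H_{Y_j}$, then by Lemma 5(2) an active path runs from $U$ through $O^i_j$ and $y_{j,i}$ to $Y_j$.

- Suppose the effects equal $1$. Lemma 13 for the outer block gives $i\in A_j(y)$. This holds for at most two values of $j$.
- Suppose the effects equal $0$. Lemma 13 for the outer block gives $y_i=0$, so inner block $i$ has value $1$. By Lemma 13 for that block, $U$ labels a live leaf of its $j$th formula. This too holds for at most two values of $j$. □

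### 3.6 From coins to arbitrary models

*Proof of Theorem 9.* We first simulate a single source. Let it have range $R$ and distribution $\pi$, and let $\eta\in(0,1)$. Let $L$ be the least integer with $|R|(2/3)^L\le\eta/2$. Take $L$ independent copies of the model of Theorem 11, each with error $\eta/(2L)$. Their common values form a random string in $\{0,1\}^L$, and each string has probability at most $\beta=(2/3)^L$.

There is a map $\kappa:\{0,1\}^L\to R\cup\{\bot\}$ such that

$$0<\pi(v)-\Pr[\kappa=v]\le\beta\qquad\text{for every }v\in R.$$

To obtain it, treat the values $v$ in turn, and assign unused strings to $v$ for as long as their total probability stays below $\pi(v)$. An unused string always remains, since the assigned probability stays below $1$. So each final deficit is at most $\beta$. Send the remaining strings to $\bot$. Then $\rho=\Pr[\kappa=\bot]$ lies in $(0,\eta/2]$.

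Add a spare source $W$ with

$$\Pr[W=v]=\frac{\pi(v)-\Pr[\kappa=v]}\rho.$$

For each $j$, let $K_j$ be $\kappa$ applied to the $j$th outputs of the $L$ coins. Let $Z_j$ equal $K_j$ unless $K_j=\bot$, in which case $Z_j=W$. The variables $Z_1,\dots,Z_m$ always agree, and their common distribution is exactly $\pi$.

When $K_j\ne\bot$, the only minimal set forcing $Z_j$ is $\{K_j\}$, so $W$ is not in the history of $Z_j$. Any other source in that history lies in the history of the $j$th output of its coin. Hence three of the histories $H_{Z_j}$ meet with probability at most $\rho+L\cdot\eta/(2L)\le\eta$.

To build $M'$, do this independently for each source $U_i$ of $M$, with $\eta=\delta/s$. Call the outputs $Z_{i,1},\dots,Z_{i,m}$. For each $j$, add a separate copy of the non-source variables of $M$, with $Z_{i,j}$ in the role of $U_i$. Let $X'_j$ be the counterpart of $X_j$ in the $j$th copy. Let $\tau(\omega)_i$ be the common value of the variables $Z_{i,j}$.

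The map $\tau$ preserves probability, and claims (1) and (4) are immediate. Only sources of $M'$ have paths to more than one effect. A source used in simulating $U_i$ lies in $H_{X'_j}(\omega)$ only if both of the following hold:

- it lies in $H_{Z_{i,j}}(\omega)$;
- $Z_{i,j}$ has an active path to $X'_j$.

The first condition and a union bound over $i$ give claim (3). The $j$th copy has the same equations and values as $M$ in context $\tau(\omega)$. So the second condition says that $U_i\in H_{X_j}(\tau(\omega))$, which gives claim (2). □

### 3.7 Limits and a characterization

The exceptional probability in Theorem 9 cannot be removed, and the size must grow at least polynomially in $1/\delta$.

**Proposition 14.** Suppose a model has $n$ sources, its effects agree in every context, and their common value is a fair bit. Then, with probability at least $1/(2n)$, some source lies in every slice of every effect.

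*Proof.* Turn a random context into an independent one, one coordinate at a time. The common value changes overall with probability $1/2$. So for some $i$, it changes at step $i$ with probability at least $1/(2n)$. Whenever this happens, Lemma 5(1) puts $U_i$ in every slice of every effect in the context before the step. That context has the original distribution. □

Now let $G$ be a graph on $\{1,\dots,m\}$, whose edges are the pairs of effects allowed to share a cause. Call a distribution *$G$-compatible* if it can be generated from independent finite random variables $\Lambda_C$, one for each clique $C$ of $G$, with $X_j$ a function of $(\Lambda_C)_{C\ni j}$. Single vertices count as cliques.

**Theorem 15.** For a distribution $\mu$, the following are equivalent.

1. $\mu$ is $G$-compatible.
2. Some model realizes $\mu$ so that, in every context, any two nonadjacent effects have slices with no common source.
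3. For every $\delta>0$, some model realizes $\mu$ so that nonadjacent effects have disjoint histories in every context, and the context is crowded with probability at most $\delta$.

*Proof.* For (1) ⇒ (3), apply Theorem 9 to the model whose sources are the nonconstant $\Lambda_C$. The implication (3) ⇒ (2) is immediate.

For (2) ⇒ (1), let $j$ and $k$ be nonadjacent. The hypothesis on slices does not involve the probabilities $p_i$. By Theorem 6(1), applied to this pair, $X_j$ and $X_k$ are independent for *every* choice of positive source probabilities.

Suppose both effects, as functions of the context, depend on coordinate $i$. Choose events $A=\{X_j=x\}$ and $A'=\{X_k=x'\}$ that both depend on it. Parametrize each source by the probabilities of all but one of its values. The probability of any event is a polynomial in these parameters, of degree at most one in the parameters of $U_i$. For $A$ and $A'$ this degree is exactly one, as evaluation at point masses shows. So $\Pr[A]\Pr[A']$ has degree two in those parameters. It cannot equal $\Pr[A\cap A']$ on an open set, which contradicts independence.

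Thus the effects that depend on a given source form a clique, if there are any. Grouping the sources by this clique gives the variables $\Lambda_C$. □

When $G$ is a triangle, for instance, every distribution is $G$-compatible. When $G$ has no triangles, the attainable distributions are just those of the fixed network with one source on each edge and each vertex.

## 4 Relationship with other approaches

**Common ancestors.** Steudel and Ay show that if the sum of the entropies of the effects exceeds $c$ times their joint entropy, then more than $c$ effects have a common ancestor [Steudel and Ay, 2015]. Finner's inequality [Finner, 1992] and the inflation technique [Wolfe *et al.*, 2019] give further constraints on fixed networks. Centeno *et al.* violate the coordination principle in an operational theory outside quantum mechanics [Centeno *et al.*, 2026]. Our models are classical and obey all the theorems about ancestors, since their sources are ancestors of all the effects. Corollary 10 shows that conclusions about three or more effects do not pass from ancestors to actual causes.

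**Disjoint occurrence.** Events with source-disjoint slices occur disjointly in the sense of [van den Berg and Kesten, 1985]. For two effects, Theorem 6(1) follows directly from the van den Berg–Kesten–Reimer inequality. In Lemma 8, the reduction to cubes goes back to [van den Berg and Fiebig, 1987], and the passage from events to functions to [Goldstein and Rinott, 2007]. We add only the weight on the overlap. Cerf and Tesio show that equality for two increasing events forces them to depend on disjoint coordinates [Cerf and Tesio, 2026]. The last implication in Theorem 15 is an easier relative of that result, with a stronger hypothesis and no monotonicity.

**Amplification.** Iterating a small circuit near an unstable fixed point is an idea of [Moore and Shannon, 1956]. Valiant combined it with random wiring [Valiant, 1984]. Random formulas with short certificates for one output value appear in [Talagrand, 1996], and are used to approximate majority in [O'Donnell and Wimmer, 2007]. Lemma 12 draws on these ideas. What we need in addition is control of the union of all slices at polynomial size, followed by the two-level composition of Section 3.5.

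**Actual cause definitions.** Our blocks model preemption by an inhibiting variable, as in [Halpern and Pearl, 2005]. The exogenous selectors used for this purpose in [Datta *et al.*, 2016] would not appear in slices, so we avoid them.

The failure of coordination is not peculiar to slices. In the modified Halpern–Pearl definition [Halpern, 2015], a set of variables is a cause of the actual value of $Y$ if it is minimal with the following property: some intervention on the set changes $Y$ while some other variables are frozen at their actual values.

**Proposition 16.** In the model constructed for Theorem 11, with probability at least $1-\delta$, no variable belongs to modified Halpern–Pearl causes of three effects.

*Proof.* Take a context in which all blocks have good inputs, and let $H=H_{Y_j}$. It suffices to show that every cause of $Y_j$ is contained in $H$.

First, every edge between two variables of $H$ is active. This is clear from Lemma 5(2) when the parent has only one child. The only variables with several children are block inputs, whose children are copy gates, and the variables $P_j$. In a good block, both edges out of $P_j$ are active.

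Let $I$ be an intervention, frozen variables included, that changes $Y_j$. Let $I'$ act as $I$ does on $H$, and freeze everything outside $H$. We claim that every $V\in H$ changed by $I$ is also changed by $I'$, and argue in causal order.

The claim is clear for intervened variables, sources, and copy and NOT gates. Otherwise $V$ is a monotone gate with some actual value $b$. Its parents of actual value $b$ lie in $H$, so those changed by $I$ are changed by $I'$. Its other parents have inactive edges to $V$. They therefore lie outside $H$ and stay at $1-b$ under $I'$. Monotonicity proves the claim.

Thus $I'$ changes $Y_j$. By minimality, a cause contains no variable outside $H$. □

## 5 Conclusion and future work

In finite acyclic models with independent sources, correlation is evidence that the explanations of two events share a cause, and mutual information bounds how much they share. Yet even perfect agreement among many events gives no positive lower bound on the probability that three explanations share one. An inference from repeated joint failures to a single root cause of a particular joint failure therefore needs assumptions about the mechanism, beyond the joint distribution.

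Our models are engineered and their polynomial size has a large exponent. We do not claim that natural systems behave this way. We also leave two mathematical questions open. First, the construction relies on overdetermination: can three effects almost always agree on a fair coin without a common actual cause when every outcome has a unique slice? Second, does Theorem 15 remain approximately true when nonadjacent effects may share a cause with small probability? A positive answer to the second would carry Bell-type inequalities over to actual causes in a robust form.
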